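# Extrapolated Proximal Gradient Descent Ascent Methods with Polylogarithmic Complexity for Subanalytic Nonconvex-Concave Minimax Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Li showed that an $\varepsilon$-game-stationary point of a nonsmooth nonconvex-concave minimax problem on a compact manifold can be found in $\mathcal O(\varepsilon^{-3})$ outer iterations. Even in Euclidean space, the optimal dimension-free bound is of order $\varepsilon^{-5/2}$. We give a deterministic first-order method that needs only $\mathcal O(\log^2(1/\varepsilon))$ proximal gradient steps on every problem with subanalytic data, with a constant that depends on the problem. This class contains all semialgebraic problems, such as fair sparse PCA and sparse spectral clustering. No nondegeneracy, error bound or Łojasiewicz exponent is assumed. The method solves logarithmically many regularized problems whose conditioning does not depend on $\varepsilon$, and extrapolates their solutions to zero regularization. The same method needs $\mathcal O(\varepsilon^{-3/2})$ steps on problems definable in an arbitrary o-minimal structure and $\mathcal O(\varepsilon^{-5/2})$ steps in general. We also obtain a dimension-free $\mathcal O(\varepsilon^{-3/2}\log(1/\varepsilon))$ bound for optimization stationarity in the sense of Xie and Li.

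## 1 Introduction

This paper is about the minimax problem
$$\min_{x\in\mathcal M}\max_{y\in S}\ F(x,y):=f(x,y)+h(x)-g(y).\tag{1}$$
Here $\mathcal M$ is a smooth embedded submanifold of a Euclidean space $\mathbb E_1$, equipped with a retraction $R$, and $S$ is a convex subset of a Euclidean space $\mathbb E_2$. The function $f$ is $C^1$ and concave in $y$. The functions $h$ and $g$ are real-valued and convex. We keep the setting of Xie and Li [20].

**Assumption 1.**

(i) $\mathcal M$ and $S$ are compact. We put $\sigma:=\max\{1,\max_{y\in S}\|y\|\}$.

(ii) $\nabla_xf(\cdot,y)$ is $L_x$-Lipschitz on $\mathcal M$ for each $y\in S$.

(iii) $\nabla_yf$ is $L_y$-Lipschitz on $\mathcal M\times S$.

(iv) $h$ is $L_h$-Lipschitz.

(v) As in the algorithms of [20], the following subproblems are solved exactly for $\beta>0$:
$$\min_{v\in T_x\mathcal M}\ \langle c,v\rangle+h(x+v)+\tfrac\beta2\|v\|^2,\qquad \min_{y\in S}\ g(y)+\tfrac\beta2\|y-w\|^2.$$

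We measure cost in *steps*. A step solves each subproblem at most once, and evaluates each of $\nabla_xf$, $\nabla_yf$, the retraction and its adjoint differential at most once. All inner iterations are counted.

Our main result concerns *subanalytic* problems, defined in Section 2.2. The three test problems of [20] are of this kind.

**Example 1.** In fair sparse PCA, $\mathcal M$ is a Stiefel manifold, $S$ is a simplex, $f(X,y)=-\sum_iy_i\operatorname{Tr}(X^\top A_i^\top A_iX)$ and $h=\mu\|\cdot\|_1$. Sparse spectral clustering with Laplacian $A$ corresponds to $f(X,Y)=\langle A+Y,XX^\top\rangle$ and $S=\{\|Y\|_\infty\le\mu\}$. Both problems are semialgebraic, hence subanalytic.

**Example 2.** Problem (1) is subanalytic whenever $\mathcal M,S,h,g$ are semialgebraic and $f$ is real-analytic near $\mathcal M\times S$. This covers logistic losses and the analytic example of [20].

For manifold problems without strong concavity, the best bounds we know of are of order $\varepsilon^{-3}$. They are due to Xu et al. [22] for $f$ linear in $y$, to Aybat, Hu and Deng [1] for $h=0$, and to Chen, Deng and Wang [4] for $h=g=0$. For the full problem (1), the MPGDA-PA method of [20] takes $\mathcal O(\varepsilon^{-3})$ iterations with an exact maximization in each, and MPGDA-PGA takes $\mathcal O(\varepsilon^{-4})$ gradient iterations. With convex constraints the exponent is $5/2$ [13, 16, 18, 25]. Pan, Zheng and Li [18] proved that this exponent is optimal, using instances whose dimension grows as $\varepsilon\to0$. For a fixed tame problem, the known faster rates depend on a Łojasiewicz exponent, as in [21], or on growth conditions that hold generically, as in [6].

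We make three contributions. First, and mainly, we construct a method, MPGDA-EX, that finds an $\varepsilon$-game-stationary point of **every subanalytic problem in $\mathcal O(\log^2(1/\varepsilon))$ steps**, from any starting point. Second, the same method takes $\mathcal O(\varepsilon^{-3/2})$ steps on every definable problem, and as a safeguard it retains the Euclidean rate $\mathcal O(\varepsilon^{-5/2})$ under Assumption 1 alone. It need not be told which case applies. These statements form Theorem 3. Third, Theorem 2 lowers the bound of [20] for optimization stationarity to $\mathcal O(\varepsilon^{-3/2}\log(1/\varepsilon))$, without definability.

Restricting the problem class does not by itself speed up MPGDA-PA. Take $f=-(y-1)^2/2$, $h=g=0$, $S=[0,2]$ and $y_0=0$. Its iterates satisfy $y_{k+1}=(1+\rho_ky_k)/(1+\gamma_k+\rho_k)$ with $\gamma_k=\gamma_0k^{-1/3}$. The dual residual $1-y_{k+1}$ is then at least $\gamma_k/(1+\gamma_k+\rho_k)$, so $\Omega(\varepsilon^{-3})$ iterations are needed.

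Extrapolation along a regularization path goes back at least to Fiacco and McCormick [12], and Bach [2] applied it to convex smoothing. Extrapolation in a fractional power of the parameter is the power series method of Morgan, Sommese and Wampler [17] for singular analytic equations. We show that these ideas give a global first-order complexity bound for the nonsmooth nonconvex problem (1), although the solver may land on a different solution branch at each call.

The constants in the definable and subanalytic bounds depend on the problem, including its dimension. They may be very large, and we do not estimate them. We assume exact arithmetic and knowledge of the constant $L$ in (2), and we report no numerical experiments.

Section 2 collects preliminaries. Section 3 studies the stationary points of regularized problems. Section 4 analyzes the solver for these problems, and Section 5 presents MPGDA-EX and the main theorem.

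## 2 Preliminaries

Let $\mathbb E:=\mathbb E_1\times\mathbb E_2$ and write $z=(x,y)$. We denote by $\Pi_x$ the orthogonal projection onto $T_x\mathcal M$, by $N_x\mathcal M$ the normal space, and by $N_yS$ the normal cone.

### 2.1 Riemannian submanifold

**Lemma 1.** *There are $r\in(0,1]$ and $0<\kappa\le1/(10r)$ such that the following hold for all $x,x'\in\mathcal M$, where $B_x:=\{v\in T_x\mathcal M:\|v\|\le r\}$.*

(a) *$\mathrm DR_x$ is $\kappa$-Lipschitz on $B_x$, and $\|\Pi_x-\Pi_{x'}\|\le\kappa\|x-x'\|$.*

(b) *$R_x$ is $1.1$-Lipschitz on $B_x$. For $v\in B_x$, we have $\|R_x(v)-x-v\|\le\frac\kappa2\|v\|^2\le\frac1{20}\|v\|$ and $\|R_x(v)-x\|\ge0.9\|v\|$.*

(c) *If $\|x'-x\|\le r/2$, then $x'\in R_x(B_x)$.*

(d) *$|\langle n,x'-x\rangle|\le\frac2r\|n\|\|x'-x\|^2$ for $n\in N_x\mathcal M$.*

*Proof.* Smoothness and compactness give $\kappa$ for which (a) holds on unit tangent balls. Since $\mathrm DR_x(0)$ is the identity, (b) holds with radius $r_1=\min\{1,1/(10\kappa)\}$.

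The map $(x,v)\mapsto(x,R_x(v))$ is a local diffeomorphism at each $(x,0)$. The image of $\{\|v\|<r_1\}$ therefore contains all pairs in $\mathcal M\times\mathcal M$ at distance at most some $r_2>0$. With $r=\min\{r_1,2r_2\}$, part (b) gives (c). Part (d) is trivial if $\|x'-x\|>r/2$, and follows from (b) and (c) otherwise. ∎

We fix the constants
$$G:=1+\max_{\mathcal M\times S}\|\nabla_xf\|,\qquad L:=2\max\{L_x,L_y\}+\frac{G+L_h}r,\qquad\ell:=20L.\tag{2}$$
Then $L\ge1$ and $\kappa(G+L_h)\le L/10$. In particular,
$$|h(R_x(v))-h(x+v)|\le\tfrac L{20}\|v\|^2\qquad(v\in B_x).\tag{3}$$

Let $\varphi_x(v,y):=f(R_x(v),y)$. On $B_x\times S$ we have $\|\nabla_v\varphi_x\|\le1.1G$, and each of $\nabla_v\varphi_x$ and $\nabla_y\varphi_x$ is $L$-Lipschitz in each variable. Three of these four Lipschitz bounds follow from the chain rule. The bound for $\nabla_v\varphi_x$ in $y$ follows from
$$|\varphi_x(v,y)-\varphi_x(v,y')-\varphi_x(v',y)+\varphi_x(v',y')|\le1.1L_y\|v-v'\|\|y-y'\|,$$
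which is obtained by integrating $\nabla_yf$. Consequently $(x,y)\mapsto\Pi_x\nabla_xf(x,y)$ is Lipschitz on $\mathcal M\times S$.

A *tilt* of $f$ is a function $f-\langle a,x\rangle+\langle b,y\rangle$. We use $G$ only as an upper bound on $\|\nabla_xf\|$, so the constants (2) serve for every tilt with $\|a\|\le1$.

### 2.2 Definable and subanalytic sets

We refer to [8] for o-minimal structures. Problem (1) is *definable* if $\mathcal M$, $S$ and the restrictions of $f,h,g$ to neighborhoods of $\mathcal M\times S$, $\mathcal M$, $S$ are definable in one o-minimal structure on the real field. It is *subanalytic* if this structure is $\mathbb R_{\rm an}$, which is generated by polynomials and by analytic functions restricted to compact boxes [7]. The retraction need not be definable.

We use the following standard facts. The first three hold in any o-minimal structure [8].

- **(D1)** Sets described by first-order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable sets are measurable, and the null ones are nowhere dense. The finite members of a definable family have bounded cardinality.
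- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** For a definable family of maps $\chi_p:U_p\to\mathbb R^n$ with $U_p\subseteq\mathbb R$, there is $N$ such that each $U_p$ is a union of at most $N$ points and $N$ open intervals on which all coordinates of $\chi_p$ are $C^1$ and monotone.
- **(D4)** (Puiseux expansion [7].) If $\chi:(0,\lambda_0)\to\mathbb R$ is bounded and definable in $\mathbb R_{\rm an}$, then for some integer $m\ge1$ the function $\chi(t^m)$ equals a convergent power series in $t$ for all small $t>0$.

## 3 Optimality Conditions

For $\gamma\in[0,1]$, let $g_\gamma:=g+\frac\gamma2\|\cdot\|^2$ and $F_\gamma:=f+h-g_\gamma$. Let $\Delta_\gamma:=\max F_\gamma-\min F_\gamma$, with extrema over $\mathcal M\times S$. On $\mathcal M\times S$ define
$$\mathsf p(x,y):=\operatorname{dist}\big(0,\nabla_xf(x,y)+\partial h(x)+N_x\mathcal M\big),$$
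$$\mathsf d_\gamma(x,y):=\operatorname{dist}\big(0,\nabla_yf(x,y)-\partial g_\gamma(y)-N_yS\big).$$
The *residual* $\mathcal R_\gamma:=\max\{\mathsf p,\mathsf d_\gamma\}$ is lower semicontinuous. Its zeros are the *stationary points of $F_\gamma$*. For $\gamma=0$ they are the game-stationary points of (1).

Let $u_\beta(x,y)$ solve the first subproblem in Assumption 1(v) with $c=\nabla_xf(x,y)$. By strong convexity, $u=u_\beta(x,y)$ satisfies
$$\langle\nabla_xf(x,y),u\rangle+h(x+u)-h(x)\le-\beta\|u\|^2.\tag{4}$$

**Definition 1** ([20]). A pair $(x,y)\in\mathcal M\times S$ is *$\varepsilon$-game-stationary* if, for some $\beta>0$,
$$\mathcal G^\beta(x,y):=\max\{\beta\|u_\beta(x,y)\|,\ \mathsf d_0(x,y)\}\le\varepsilon.$$
A point $x\in\mathcal M$ is *$\varepsilon$-optimization-stationary* if some $p\in\mathbb E_1$ satisfies $\|p-x\|<\varepsilon$ and $\operatorname{dist}(0,\partial_\varepsilon\Phi(p)+\partial h(p)+N_x\mathcal M)<\varepsilon$. Here $\Phi:=\max_{y\in S}\{f(\cdot,y)-g(y)\}$ and
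$$\partial_\varepsilon\Phi(p):=\{c:\ \Phi(p)+\langle c,p'-p\rangle-\varepsilon\le\Phi(p')+\tfrac{L_x}2\|p'-p\|^2\ \text{ for all }p'\in\mathbb E_1\}.$$

The measure $\mathcal G^\beta$ is nondecreasing in $\beta$ [3, Theorem 10.9], and Theorem 1 of [20] uses $\beta=\mathcal O(1/\varepsilon)$. To make the comparison exact, we allow any prescribed $\beta\ge\ell$.

Stationarity is easy to certify. Put
$$Y_\gamma(x,y):=\operatorname*{argmax}_{y'\in S}\ \langle\nabla_yf(x,y),y'\rangle-g_\gamma(y')-L\|y'-y\|^2,$$
and, with $\hat y=Y_\gamma(x,y)$, let
$$\mathcal C_\gamma^\beta(x,y):=\max\{\beta\|u_\beta(x,\hat y)\|,\ 3L\|\hat y-y\|\}.$$
The optimality condition for $\hat y$ gives
$$\mathsf d_\gamma(x,\hat y)\le3L\|\hat y-y\|,\qquad\mathcal G^\beta(x,\hat y)\le\mathcal C_\gamma^\beta(x,y)+\gamma\sigma.\tag{5}$$

**Definition 2.** For $\Lambda\ge1$, the objective $F_\gamma$ is *$\Lambda$-regular* if its set $Z$ of stationary points is finite and $\operatorname{dist}(z,Z)\le\Lambda\mathcal R_\gamma(z)$ whenever $\mathcal R_\gamma(z)\le1/\Lambda$. The same term applies when $f$ is replaced by a tilt.

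We never assume that (1) is regular. The algorithm creates regularity by tilting. The next proof follows the approach to generic problems in [9, 10].

**Proposition 1.** *Fix $\gamma$. For almost every $(a,b)\in\mathbb E$, the objective $F_\gamma-\langle a,x\rangle+\langle b,y\rangle$ is $\Lambda$-regular for some $\Lambda$.*

*Proof.* It suffices to consider $(a,b)$ in a fixed ball. Let $\Gamma$ be the compact set of all $p=(x,y,\xi,\zeta)$ with
$$(x,y)\in\mathcal M\times S,\quad\xi\in\partial h(x)+N_x\mathcal M,\quad\zeta\in\partial g_\gamma(y)+N_yS,\quad\|\xi\|,\|\zeta\|\le\varrho.$$
The map $\Theta(p):=(\Pi_x\nabla_xf(x,y)+\xi,\ \zeta-\nabla_yf(x,y))$ is Lipschitz on $\Gamma$. Points of $\Theta^{-1}(a,b)$ project to stationary points of the tilted objective. Conversely, if $\varrho$ is large enough, every $(x,y)$ with tilted residual $s\le1$ lifts to a point $p\in\Gamma$ with $\|\Theta(p)-(a,b)\|\le2s$.

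Let $c=4(\varrho+L_h)/r$. By monotonicity and Lemma 1(d), any two points of $\Gamma$ satisfy
$$\langle\xi-\xi',x-x'\rangle\ge-c\|x-x'\|^2,\qquad\langle\zeta-\zeta',y-y'\rangle\ge0.$$
Hence $J(p):=((c+1)x+\xi,\ y+\zeta)$ maps $\Gamma$ bi-Lipschitzly into $\mathbb E$. Extend $\Theta\circ J^{-1}$ to a Lipschitz map $\widetilde\Theta:\mathbb E\to\mathbb E$. By Rademacher's theorem and the area formula [11], the points where $\widetilde\Theta$ has no derivative or a singular derivative have a null image.

Take $(a,b)$ outside this image. Each $p^*\in\Theta^{-1}(a,b)$ then has a neighborhood in $\Gamma$ on which $\|p-p^*\|\le C\|\Theta(p)-(a,b)\|$ for some $C$. So $\Theta^{-1}(a,b)$ is compact and discrete, hence finite. Outside these neighborhoods, $\|\Theta-(a,b)\|$ is bounded away from zero. This proves regularity. ∎

For subanalytic problems, the regularized stationary points lie on finitely many analytic arcs. Given $(a,b)$, write
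$$F^\lambda(x,y):=F_\lambda(x,y)-\lambda\langle a,x\rangle+\lambda\langle b,y\rangle.\tag{6}$$

**Proposition 2.** *Let (1) be subanalytic. For every $(a,b)$ outside a nowhere dense null set, there are $t_0>0$, integers $m\ge1$ and $N\ge0$, a continuous function $\Lambda$ on $(0,t_0)$, and $\mathbb E$-valued power series $Z_1,\dots,Z_N$ converging for $|t|<t_0$, such that:*

(i) *for $0<t<t_0$, the objective $F^{t^m}$ is $\Lambda(t)$-regular, and its stationary points are the $N$ distinct points $Z_1(t),\dots,Z_N(t)$;*

(ii) *each $Z_\nu(0)$ is a game-stationary point of (1).*

*Proof.* Let $\mathcal B$ be the set of $(\lambda,a,b)\in(0,1)\times\mathbb E$ for which $F^\lambda$ is not $\Lambda$-regular for any $\Lambda$. By (D1), the residual and $\mathcal B$ are definable. By Proposition 1, each section of $\mathcal B$ with $\lambda$ fixed is null. By Fubini's theorem, for almost every $(a,b)$ the set $\{\lambda:(\lambda,a,b)\in\mathcal B\}$ is null, hence finite. The exceptional pairs $(a,b)$ form a definable null set, which is nowhere dense.

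Fix a nonexceptional pair. Then $F^\lambda$ is regular for all small $\lambda>0$. One plus the infimum of the admissible constants is an admissible constant. It is a definable function of $\lambda$, so it is continuous for small $\lambda>0$.

By (D1), the number $N$ of stationary points is constant for small $\lambda$. Listing them in lexicographic order gives $N$ bounded definable maps of $\lambda$. Applying (D4) to their coordinates, with a common multiple $m$, proves (i). Finally $\mathcal R_0(Z_\nu(t))=\mathcal O(t^m)$, so (ii) follows from lower semicontinuity. ∎

To count iterations we measure the set of nearly critical values, a notion due to Yomdin [23]. Let $\mathcal N_\gamma(s)$ be the least number of intervals of length $s^2/\ell$ that cover
$$V_\gamma(s):=\{F_\gamma(z):\mathcal R_\gamma(z)\le s\}.$$
Part (ii) below uses the curve argument of Kurdyka [14].

**Proposition 3.** (i) *If $F_\gamma$ is $\Lambda$-regular with $N$ stationary points, then $\sup_{s>0}\mathcal N_\gamma(s)$ is bounded in terms of $N,\Lambda,L,r$ and $\Delta_\gamma$.*

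(ii) *If (1) is definable, there is $C$ such that $\mathcal N_\gamma(s)\le C(1+1/s)$ for all $s>0$ and $\gamma\in[0,1]$.*

*Proof.* (i) For $x,x'\in\mathcal M$ with $\|x'-x\|\le r/2$, write $x'=R_x(v)$. Smoothness of $\varphi_x$, convexity of $h$ and (3) give $F_\gamma(x',y)\ge F_\gamma(x,y)-\mathsf p(x,y)\|v\|-L\|v\|^2$. Thus
$$F_\gamma(x',y)\ge F_\gamma(x,y)-2\mathsf p(x,y)\|x'-x\|-2L\|x'-x\|^2.\tag{7}$$
Suppose $\mathcal R_\gamma(x,y)\le s\le r/(2\Lambda)$, and take a stationary point $(x^*,y^*)$ at distance $d\le\Lambda s$. By (7) and concavity,
$$F_\gamma(x,y)\le F_\gamma(x^*,y)+2sd+2Ld^2\le F_\gamma(x^*,y^*)+2sd+2Ld^2,$$
$$F_\gamma(x,y)\ge F_\gamma(x,y^*)-sd\ge F_\gamma(x^*,y^*)-sd-2Ld^2.$$
So $N$ intervals of length $4(\Lambda+L\Lambda^2)s^2$ cover $V_\gamma(s)$. For $s>r/(2\Lambda)$, use $\mathcal N_\gamma(s)\le1+\ell\Delta_\gamma/s^2$.

(ii) By (D2), for $t\in V_\gamma(s)$ we can choose $z(t)=(x(t),y(t))$, definably in $(\gamma,s,t)$, with $F_\gamma(z(t))=t$ and $\mathcal R_\gamma(z(t))\le s$. Apply (D3) to $t\mapsto(z(t),h(x(t)),g(y(t)))$, and let $I$ be one of the resulting open intervals.

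If $t\in I$ and $\xi\in\partial h(x(t))$, then $t$ minimizes $t'\mapsto h(x(t'))-\langle\xi,x(t')\rangle$. Hence $(h\circ x)'(t)=\langle\xi,x'(t)\rangle$. The same argument applies to $g_\gamma$ and any element of $\partial g_\gamma(y(t))+N_{y(t)}S$. Also $x'(t)$ is orthogonal to $N_{x(t)}\mathcal M$. Therefore
$$1=\tfrac{d}{dt}F_\gamma(z(t))\le s\big(\|x'(t)\|+\|y'(t)\|\big).$$
The coordinates of $z$ are monotone and bounded on $I$, so integration gives $|I|=\mathcal O(s)$. The number of intervals and points is bounded independently of $(\gamma,s)$. ∎

## 4 The Proposed MPGDA-AA Algorithm

This section gives a manifold proximal gradient descent ascent method with accelerated ascent (MPGDA-AA) for $F_\gamma$, where $\gamma\in(0,1]$ is fixed. It combines the tangent proximal step of [5] with the accelerated scheme of [19]. Its potential function is adapted from smoothed gradient descent ascent [24]. As in [18], each subproblem error is reduced only by a fixed factor. An estimate similar to Lemma 3, for smooth objectives, appears in [4].

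At $x\in\mathcal M$ we use the model
$$\Psi_x(v,y):=\varphi_x(v,y)+h(x+v)+\tfrac\ell2\|v\|^2-g_\gamma(y),\qquad(v,y)\in B_x\times S.$$
It is $19L$-strongly convex in $v$ and $\gamma$-strongly concave in $y$, so it has a unique saddle point. By (3),
$$9L\|v\|^2\le\Psi_x(v,y)-F_\gamma(R_x(v),y)\le10.5L\|v\|^2.\tag{8}$$

Let $U_x(c)$ solve the first subproblem in Assumption 1(v) with $\beta=\ell$. The map $U_x$ is $(1/\ell)$-Lipschitz, and $\|U_x(c)\|\le(\|c\|+L_h)/\ell$. Hence $v\mapsto U_x(\nabla_v\varphi_x(v,y))$ is a $\frac1{20}$-contraction of $B_x$ with values of norm at most $r/18$. Its fixed point $v_x(y)$ minimizes $\Psi_x(\cdot,y)$. We put
$$D_x(y):=\min_{v\in B_x}\Psi_x(v,y),\qquad P(x):=\max_{y\in S}D_x(y),$$
$$e_x(v,y):=\Psi_x(v,y)-D_x(y),\qquad E_x(v,y):=P(x)-D_x(y)+e_x(v,y).$$

**Algorithm 1 (MPGDA-AA).** The input is $(x_0,y_0)\in\mathcal M\times S$, $\gamma\in(0,1]$ and $\delta>0$. Set $\theta=\sqrt{\gamma/(4L)}$, $\eta=\gamma(1-\theta)/\theta$ and $T=\lceil8/\theta\rceil$. For $k=0,1,\dots$:

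1. If $\mathcal C_\gamma^\ell(x_k,y_k)\le\delta$, return $(x_k,Y_\gamma(x_k,y_k))$.
2. Put $x=x_k$. Starting from $(v,y,w)=(0,y_k,y_k)$, apply the following update $T$ times:
$$\begin{aligned}\bar y&=(1-\theta)y+\theta w,\\ v^+&=U_x(\nabla_v\varphi_x(v,\bar y)),\\ w^+&=\operatorname*{argmax}_{w'\in S}\ \langle\nabla_y\varphi_x(v^+,\bar y),w'\rangle-g_\gamma(w')-\tfrac\eta2\|w'-w\|^2,\\ y^+&=(1-\theta)y+\theta w^+.\end{aligned}$$
3. Call the final pair $(v_k,y_{k+1})$, and set $x_{k+1}=R_{x_k}(v_k)$.

Each update in line 2 is one step. We first relate the model to the exact residual.

**Lemma 2.** *Let $(x,y)\in\mathcal M\times S$ and $\bar v=v_x(y)$. There is $\tilde x\in\mathcal M$ with*
$$\|\tilde x-x\|\le2\|\bar v\|,\qquad\mathsf p(\tilde x,y)\le4\ell\|\bar v\|,\qquad|F_\gamma(\tilde x,y)-D_x(y)|\le3\ell\|\bar v\|^2.$$

*Proof.* Let $\tilde x$ minimize $F_\gamma(\cdot,y)+\ell\|\cdot-x\|^2$ over the points of $\mathcal M$ within $r/2$ of $x$, and put $t=\|\tilde x-x\|$. Comparison with $R_x(\bar v)$ and (8) give
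$$F_\gamma(\tilde x,y)+20Lt^2\le D_x(y)+16L\|\bar v\|^2.$$
Writing $\tilde x=R_x(\tilde v)$ with $\|\tilde v\|\le t/0.9$, we also get $D_x(y)\le F_\gamma(\tilde x,y)+13Lt^2$. These two inequalities give $t\le2\|\bar v\|<r/2$ and the bound on the values. In particular $\tilde x$ is a local minimizer on $\mathcal M$, and its optimality condition gives $\mathsf p(\tilde x,y)\le2\ell t$. ∎

Let $(v_k^*,y_k^*)$ be the saddle point of $\Psi_{x_k}$, and define
$$\alpha_k:=\ell\|v_k^*\|^2,\qquad E_k:=E_{x_k}(0,y_k),\qquad E_k':=E_{x_k}(v_k,y_{k+1}),$$
$$s_k:=\sqrt{\ell(\alpha_k+E_k)},\qquad W_k:=P(x_k)+E_k/60.$$
In the next three proofs we write $x=x_k$ and $(v^*,y^*)=(v_k^*,y_k^*)$, and we drop the subscript $x$.

**Lemma 3.** *We have $E_k'\le2\exp(-\theta T)E_k\le E_k/720$.*

*Proof.* Consider one update. Let $Q$ be obtained from $\Psi(v^+,\cdot)$ by linearizing $\varphi(v^+,\cdot)$ at $\bar y$. Then $Q$ is $\gamma$-strongly concave, and
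$$\Psi(v^+,\cdot)\le Q\le\Psi(v^+,\cdot)+\tfrac L2\|\cdot-\bar y\|^2.$$
Concavity gives $Q(y^+)\ge(1-\theta)Q(y)+\theta Q(w^+)$, and the definition of $w^+$ gives
$$Q(w^+)-\tfrac\eta2\|w^+-w\|^2\ge Q(y^*)-\tfrac\eta2\|w-y^*\|^2+\tfrac{\eta+\gamma}2\|w^+-y^*\|^2.$$
We have $y^+-\bar y=\theta(w^+-w)$, $\theta\eta=(1-\theta)\gamma$, $\eta/\theta\ge2L$ and $\Psi(v^+,y^*)\ge P(x)$. Therefore
$$\Psi(v^+,y^+)\ge(1-\theta)\Big[\Psi(v^+,y)-\tfrac\gamma2\|w-y^*\|^2\Big]+\theta P(x)+\tfrac\gamma2\|w^+-y^*\|^2+\tfrac L2\|y^+-\bar y\|^2.$$
In terms of $\mathcal V:=E(v,y)+\frac\gamma2\|w-y^*\|^2$, this reads
$$\mathcal V^+\le(1-\theta)\mathcal V+2e(v^+,y^+)-(1-\theta)\big[e(v,y)+e(v^+,y)\big]-\tfrac L2\|y^+-\bar y\|^2.$$

The vector $\nabla_v\varphi(v^+,y^+)-\nabla_v\varphi(v,\bar y)$ is a subgradient of $\Psi(\cdot,y^+)$ at $v^+$. Strong convexity thus yields
$$2e(v^+,y^+)\le\tfrac{2L}{19}\big(\|v^+-v\|^2+\|y^+-\bar y\|^2\big),\qquad e(v,y)+e(v^+,y)\ge\tfrac{19L}4\|v^+-v\|^2.$$
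Since $\theta\le1/2$, we obtain $\mathcal V^+\le(1-\theta)\mathcal V$. Initially $\mathcal V\le2E_k$, because $D$ is $\gamma$-strongly concave with maximizer $y^*$. ∎

**Proposition 4.** *We have $\ell\|v_k-v_k^*\|^2\le5E_k'$ and $W_{k+1}\le W_k-s_k^2/(120\ell)$.*

*Proof.* Write $v=v_k$, $x^+=x_{k+1}$, $y^+=y_{k+1}$ and $\bar v=v_x(y^+)$. Strong convexity and $\Psi(v^*,y^+)\le P(x)$ give
$$\tfrac{19L}2\big(\|v-\bar v\|^2+\|v^*-\bar v\|^2\big)\le E_k'.$$
Hence $\ell\|v-v^*\|^2$ and $\ell\|\bar v-v^*\|^2$ are at most $5E_k'$. It follows that $\ell\|v\|^2$ and $\ell\|\bar v\|^2$ are at most $2\alpha_k+10E_k'$.

By Lemma 1, $R_x(v^*)=R_{x^+}(u)$ for some $u\in B_{x^+}$ with $\|u\|\le\frac{11}9\|v-v^*\|$. Applying (8) at both centers gives
$$P(x^+)\le\max_{y\in S}\Psi_{x^+}(u,y)\le P(x)-9L\|v^*\|^2+10.5L\|u\|^2\le P(x)-\tfrac13\alpha_k+4E_k'.\tag{9}$$

Next let $v'=v_{x^+}(y^+)$. By Lemma 1, $R_{x^+}(v')=R_x(u')$ for some $u'\in B_x$ with $\|u'\|^2\le3(\|v'\|^2+\|v\|^2)$. By (8), strong convexity and Young's inequality,
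$$\begin{aligned}D_{x^+}(y^+)&\ge\Psi(u',y^+)-10.5L\|u'\|^2+9L\|v'\|^2\\&\ge D(y^+)+9.5L\|u'-\bar v\|^2-10.5L\|u'\|^2+9L\|v'\|^2\\&\ge D(y^+)-3L\|u'\|^2-46L\|\bar v\|^2+9L\|v'\|^2\\&\ge D(y^+)-9L\|v\|^2-46L\|\bar v\|^2\\&\ge D(y^+)-6\alpha_k-28E_k'.\end{aligned}$$
Since $F_\gamma(x^+,y^+)\le\Psi(v,y^+)$, it follows that
$$E_{k+1}=P(x^+)+F_\gamma(x^+,y^+)-2D_{x^+}(y^+)\le12\alpha_k+61E_k'.$$
With (9), this gives $W_{k+1}\le W_k-\frac1{60}E_k-\frac2{15}\alpha_k+6E_k'$. Now apply Lemma 3. ∎

**Lemma 4.** *We have $\mathcal C_\gamma^\ell(x_k,y_k)\le2s_k$.*

*Proof.* Let $\hat y=Y_\gamma(x,y_k)$ and $t=\|\hat y-y_k\|$. The definition of $\hat y$ gives
$$\langle\nabla_yf(x,y_k),\hat y-y_k\rangle-g_\gamma(\hat y)+g_\gamma(y_k)\ge2Lt^2.$$
Hence
$$E_k\ge\Psi(v^*,\hat y)-\Psi(v^*,y_k)\ge\tfrac32Lt^2-L\|v^*\|t\ge Lt^2-\alpha_k,$$
so $Lt\le s_k/4$. For $\bar v=v_x(y_k)$ we have $\frac{19L}2\|\bar v\|^2\le E_k$, so $\ell\|\bar v\|\le1.5s_k$. Since $U_x$ is $(1/\ell)$-Lipschitz,
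$$\ell\|u_\ell(x,\hat y)\|\le\ell\|\bar v\|+L\|\bar v\|+Lt\le2s_k.\qquad∎$$

We can now count the outer iterations.

**Theorem 1.** *Algorithm 1 stops at an index $K$ satisfying*
$$K\le\frac{500\,\ell\Delta_\gamma}{\delta^2}\qquad\text{and}\qquad K\le C\sum_{j\ge0:\ 2^j\delta\le5\sqrt{\ell\Delta_\gamma}}\mathcal N_\gamma(2^{j+2}\delta),\tag{10}$$
*where $C$ is an absolute constant. It uses $\mathcal O((K+1)\sqrt{L/\gamma})$ steps. Its output $(x,y)$ satisfies $\mathcal G^\ell(x,y)\le\delta+\gamma\sigma$, and there is $\tilde x\in\mathcal M$ with $\|\tilde x-x\|\le\delta$ and $\mathcal R_\gamma(\tilde x,y)\le8\delta$.*

*Proof.* By (8), $\min F_\gamma\le D_x(y)\le P(x)\le\max F_\gamma$ for all $(x,y)$, and $\alpha_k\le3\Delta_\gamma$. Thus $E_k\le2\Delta_\gamma$, $s_k^2\le5\ell\Delta_\gamma$ and $W_0-W_k\le\frac{31}{30}\Delta_\gamma$. Before termination, $s_k>\delta/2$ by Lemma 4. Proposition 4 now gives the first bound in (10).

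For the second, apply Lemma 2 to $(x_k,y_k^*)$, for which $\bar v=v_k^*$. Since $\mathsf d_\gamma(R_{x_k}(v_k^*),y_k^*)=0$, the resulting point $\tilde x_k$ satisfies
$$\mathcal R_\gamma(\tilde x_k,y_k^*)\le4s_k,\qquad|W_k-F_\gamma(\tilde x_k,y_k^*)|\le3s_k^2/\ell.$$
Fix $t=2^{j-1}\delta$ and consider the indices $k<K$ with $t<s_k\le2t$. Their values $W_k$ lie within $12t^2/\ell$ of $V_\gamma(8t)$, hence in $\mathcal N_\gamma(8t)$ intervals of length $88t^2/\ell$. By Proposition 4, these values are at least $t^2/(120\ell)$ apart. So there are at most $(88\cdot120+1)\mathcal N_\gamma(8t)$ such indices. Summing over $j$ proves (10).

The bound on $\mathcal G^\ell$ is (5). At the output, the contraction property gives $\|v_x(y)\|\le2\|u_\ell(x,y)\|\le2\delta/\ell$. Lemma 2 and (5) then provide $\tilde x$. ∎

We also record a bound for optimization stationarity that needs no definability. The definition of $\partial_\varepsilon\Phi$ treats $L_x$ as a global Lipschitz constant. We ask that it not be the smallest one, which can be arranged by enlarging it.

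**Theorem 2.** *Suppose each $\nabla_xf(\cdot,y)$, $y\in S$, is $L'$-Lipschitz on $\mathbb E_1$, where $L'<L_x$. Let $\varepsilon\in(0,1/2]$. Run Algorithm 1 without line 1, with $\gamma=\varepsilon/\sigma^2$ and $T=\lceil(8+\log(1/\varepsilon))/\theta\rceil$. Then an $\varepsilon$-optimization-stationary iterate appears within $\mathcal O(\varepsilon^{-3/2}\log(1/\varepsilon))$ steps. The constant depends only on $L$, $L_x-L'$, $\sigma$ and $\Delta_0$.*

*Proof.* Let $\delta=c\sqrt\varepsilon$, where $c\in(0,1)$ is chosen below. By Proposition 4, $s_k\le\delta$ for some $k=\mathcal O(\delta^{-2})$. Put $p=x_k+v_k^*$, $\hat x=R_{x_k}(v_k^*)$ and $y^*=y_k^*$. Then $\|p-\hat x\|=\mathcal O(\delta^2)$. Lemma 3 and Proposition 4 give $\|v_k-v_k^*\|=\mathcal O(\sqrt\varepsilon\,\delta)$. So $\|p-x_{k+1}\|<\varepsilon$ if $c$ is small.

By the optimality condition for $v_k^*$ and Lemma 1(a), there is $\xi\in\partial h(p)$ such that
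$$\zeta:=\Pi_{x_{k+1}}(\nabla_xf(p,y^*)+\xi)$$
has norm $\mathcal O(\delta)$. Put $d=\nabla_xf(p,y^*)-\zeta$, so that $d+\xi\in N_{x_{k+1}}\mathcal M$. Since $y^*$ maximizes $F_\gamma(\hat x,\cdot)$,
$$\Phi(p)\le f(p,y^*)-g(y^*)+\varepsilon/2+\mathcal O(\delta^2).$$
For every $p'\in\mathbb E_1$, we therefore have
$$\begin{aligned}\Phi(p')&\ge f(p,y^*)-g(y^*)+\langle d+\zeta,p'-p\rangle-\tfrac{L'}2\|p'-p\|^2\\&\ge\Phi(p)+\langle d,p'-p\rangle-\tfrac{L_x}2\|p'-p\|^2-\tfrac\varepsilon2-\mathcal O(\delta^2)-\frac{\|\zeta\|^2}{2(L_x-L')}.\end{aligned}$$
For small $c$ this says that $d\in\partial_\varepsilon\Phi(p)$. Hence $x_{k+1}$ is $\varepsilon$-optimization-stationary. It is reached after $(k+1)T$ steps. ∎

Theorem 2 is consistent with the $\Omega(\varepsilon^{-3})$ lower bound of [18], which concerns the gradient of the Moreau envelope. The notion in Definition 1 only requires $s_k=\mathcal O(\sqrt\varepsilon)$.

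## 5 The Proposed MPGDA-EX Algorithm

Used directly, Algorithm 1 needs $\gamma=\mathcal O(\varepsilon)$, so its subproblems become ill-conditioned as $\varepsilon\to0$. The extrapolated method MPGDA-EX keeps the regularization in a fixed interval. It samples an arc $Z_\nu$ of Proposition 2 there and evaluates the interpolating polynomial at $t=0$.

The exponent $m$ and a suitable interval are unknown, so we try all choices in parallel. Fix a countable dense subset $\mathcal D$ of the unit ball of $\mathbb E$. Fix also an enumeration $\pi_1,\pi_2,\dots$ of the tuples
$$\pi=(m,\tau,\omega,a,b),\qquad m\in\{1,2,\dots\},\quad\tau,\omega\in\{4^{-1},4^{-2},\dots\},\quad(a,b)\in\mathcal D.$$

**Algorithm 2 (MPGDA-EX).** The input is $(x_0,y_0)\in\mathcal M\times S$, $\varepsilon\in(0,1/2]$ and $\beta\ge\ell$. Interleave the threads below, giving thread $n$ the steps whose number is an odd multiple of $2^n$. Stop when one of them returns.

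*Thread 0.* Run Algorithm 1 with $\delta=\varepsilon/10$ and $\gamma=\varepsilon/(10\sigma)$. Apply the correction of Lemma 5 below to its output, and return the result.

*Thread $n\ge1$,* with $\pi_n=(m,\tau,\omega,a,b)$. For $q=2,4,8,\dots$, carry out the following round.

1. For $i=1,\dots,q$, set $t_i=\tau(1-\omega i/q)$ and $\lambda_i=t_i^m$. Run Algorithm 1 on the tilt $f-\lambda_i\langle a,x\rangle+\lambda_i\langle b,y\rangle$, with $\gamma=\lambda_i$ and $\delta=\omega^{4q}$. Call its output $z^i=(x^i,y^i)$.
2. Let $I$ be a largest one of the sets $\{j:\|z^j-z^i\|\le\sqrt\omega\}$, $i=1,\dots,q$.
3. Extrapolate:
$$(x^e,y^e)=\sum_{i\in I}c_iz^i,\qquad c_i=\prod_{j\in I\setminus\{i\}}\frac{t_j}{t_j-t_i}.$$
4. Starting from $x'=x^i$ for some $i\in I$, apply $x'\leftarrow R_{x'}(\Pi_{x'}(x^e-x'))$ a total of $q$ times. Set $y'=\operatorname{argmin}_{y\in S}\{g(y)+2^q\|y-y^e\|^2\}$.
5. If $\mathcal C_0^\beta(x',y')\le\varepsilon$ for the original $f$, return $(x',Y_0(x',y'))$.

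Line 2 groups the samples by arc, and line 4 restores feasibility. Lines 2 and 3 take $\mathcal O(q^2)$ vector operations, for which we charge $q^2$ steps. The interleaving is Levin's device [15]. If thread $n$ returns after $t$ of its own steps, the algorithm stops within $2^{n+1}t$ steps.

The correction in thread 0 passes from $\mathcal G^\ell$ to $\mathcal G^\beta$.

**Lemma 5.** *Let $\mathcal G^\ell(x,y)\le s$ and $J=\lceil\log_4(\beta/\ell)\rceil$. Put $c=\nabla_xf(x,y)$ and $x^{(0)}=x$, and define*
$$u^{(j)}=U_{x^{(j)}}\big(c+\ell(x^{(j)}-x)\big),\qquad x^{(j+1)}=R_{x^{(j)}}(u^{(j)}).$$
*Then $\mathcal G^\beta(x^{(J+1)},y)\le5s$.*

*Proof.* Let $\psi(p)=\langle c,p\rangle+h(p)+\frac\ell2\|p-x\|^2$. The point $p^{(j)}=x^{(j)}+u^{(j)}$ minimizes $\psi$ on $x^{(j)}+T_{x^{(j)}}\mathcal M$. So some $n\in\partial\psi(p^{(j)})$ lies in $N_{x^{(j)}}\mathcal M$. Also $\ell\|u^{(0)}\|\le\min\{s,G+L_h\}$.

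Assume inductively that $\|u^{(i)}\|\le2^{-i}\|u^{(0)}\|$ for $i\le j$. Then $p^{(j)}$ and $x^{(j+1)}$ lie within $2.2\|u^{(0)}\|$ of $x$. On that ball, the subgradients of $\psi$ have norm at most $3.2(G+L_h)\le0.32L/\kappa$. The subgradient inequality for $n$ and Lemma 1(a),(b) give
$$\psi(x^{(j+1)}+u)\ge\psi(x^{(j+1)})-L\|u^{(j)}\|^2-L\|u^{(j)}\|\|u\|\qquad(u\in T_{x^{(j+1)}}\mathcal M).\tag{11}$$
For $u=u^{(j+1)}$, the left side is at most $\psi(x^{(j+1)})-10L\|u\|^2$. Hence $\|u^{(j+1)}\|\le\|u^{(j)}\|/2$, which completes the induction.

Now let $x'=x^{(J+1)}$ and $u=u_\beta(x',y)$. We have $\|x'-x\|\le2.2s/\ell$, and (4) gives
$$\psi(x'+u)-\psi(x')\le-\tfrac\beta2\|u\|^2+(\ell+L_x)\|x'-x\|\|u\|.$$
With (11), this yields $\frac\beta2\|u\|^2\le2.4s\|u\|+s^2/(20\beta)$, so $\beta\|u\|\le5s$. Finally, $\mathsf d_0(x',y)\le s+L_y\|x'-x\|\le2s$. ∎

The next lemma controls extrapolation from an arbitrary subset of the nodes. This matters because we cannot choose the arc on which Algorithm 1 lands.

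**Lemma 6.** *Let $I\subseteq\{1,\dots,q\}$ have $n\ge1$ elements, and let $t_i,c_i$ be as in Algorithm 2. Let $Z$ be holomorphic near the disc $|t|\le3\tau$, with $\|Z\|\le H$ on that disc. Then*
$$\Big\|Z(0)-\sum_{i\in I}c_iZ(t_i)\Big\|\le H2^{-n},\qquad\sum_{i\in I}|c_i|\le\omega^{-3q}.$$

*Proof.* The residue theorem gives Hermite's formula
$$Z(0)-\sum_{i\in I}c_iZ(t_i)=\frac1{2\pi\mathrm i}\oint_{|t|=3\tau}\frac{Z(t)}t\prod_{i\in I}\frac{t_i}{t_i-t}\,dt.$$
Each factor of the product has modulus at most $1/2$, which proves the first bound.

If $i$ is the $(k+1)$-st smallest element of $I$, then $\prod_{j\in I\setminus\{i\}}|j-i|\ge k!\,(n-1-k)!$. Since $t_j\le\tau$ and $|t_j-t_i|=\tau\omega|j-i|/q$,
$$\sum_{i\in I}|c_i|\le\Big(\frac q\omega\Big)^{n-1}\sum_{k=0}^{n-1}\frac1{k!\,(n-1-k)!}=\frac{(2q/\omega)^{n-1}}{(n-1)!}\le\omega^{-q}\exp(2q)\le\omega^{-3q}.\qquad∎$$

**Proposition 5.** *Let (1) be subanalytic. There are a tuple $\pi$ and constants $C,N,q_0$, independent of $\varepsilon$, $\beta$ and $(x_0,y_0)$, with the following properties. Round $q$ of the thread for $\pi$ takes at most $Cq^2$ steps. For $q\ge q_0$, its pair $(x',y')$ lies within $C2^{-q/N}$ of a game-stationary point of (1).*

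*Proof.* *Choice of $\pi$.* Since $\mathcal D$ is dense in the unit ball, it contains a pair $(a,b)$ to which Proposition 2 applies. Take $m,t_0,N,\Lambda$ and $Z_\nu$ from that proposition. We have $N\ge1$, because Theorem 1 produces points with arbitrarily small residual.

Choose $\tau$ so small that $3\tau<t_0$ and $\|Z_\nu(t)-Z_\nu(0)\|\le r/8$ for all $\nu$ and all $t\in[0,\tau]$. The points $Z_\nu(\tau)$ are distinct, and each $Z_\nu$ is Lipschitz on $[0,\tau]$. So we can choose $\omega$ so small that
$$\|Z_\nu(t)-Z_\nu(\tau)\|\le\tfrac14\sqrt\omega,\qquad\|Z_\nu(\tau)-Z_{\nu'}(\tau)\|>2\sqrt\omega\tag{12}$$
for all $t\in[(1-\omega)\tau,\tau]$, all $\nu$ and all $\nu'\ne\nu$. On this compact interval, $\Lambda(t)$ is bounded and $t^m$ is bounded away from zero. The constants below may depend on these choices, but not on $q$.

*Cost.* The $i$-th call in line 1 works on the objective $F^{\lambda_i}$ of (6). By Proposition 3(i), its covering numbers are bounded uniformly in $i$ and $q$. The second bound in (10) gives $K=\mathcal O(\log(1/\delta))=\mathcal O(q)$. Each outer iteration takes $\mathcal O(\sqrt{L/\lambda_i})=\mathcal O(1)$ steps. The round therefore takes $\mathcal O(q^2)$ steps.

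*Extrapolation.* Let $q$ be large. By the last statement of Theorem 1 and regularity, each $i$ has an index $\nu(i)$ with
$$\|z^i-Z_{\nu(i)}(t_i)\|=\mathcal O(\omega^{4q}),$$
and this distance is at most $\sqrt\omega/4$. By (12), $\|z^i-z^j\|\le\sqrt\omega$ holds exactly when $\nu(i)=\nu(j)$. Hence all $i\in I$ share one index $\nu$, and $|I|\ge q/N$.

The point $(x^*,y^*):=Z_\nu(0)$ is game-stationary. Lemma 6 gives
$$\rho:=\|(x^e,y^e)-(x^*,y^*)\|=\mathcal O\big(2^{-q/N}+\omega^{-3q}\omega^{4q}\big)=\mathcal O(2^{-q/N}).$$
The index $\nu$ may depend on $q$, but the constants are uniform over the $N$ arcs.

*Feasibility.* For large $q$ we have $\rho\le r/10$, and line 4 starts within $r/4$ of $x^*$. Suppose $\|x'-x^*\|\le r/4$, and write $x^*=R_{x'}(u)$. Lemma 1(b) gives
$$\|\Pi_{x'}(x^e-x')-u\|\le\rho+\|u\|/20.$$
In particular $\Pi_{x'}(x^e-x')\in B_{x'}$, and the next iterate lies within $1.1\rho+\frac12\|x'-x^*\|\le r/4$ of $x^*$. After $q$ repetitions, $\|x'-x^*\|\le3\rho+2^{-q}r$.

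The proximal map defining $y'$ is nonexpansive. It moves $y^*$ by at most $2^{-q}\|\zeta\|$, for any $\zeta\in\partial g(y^*)$. Thus $\|y'-y^*\|\le\rho+\mathcal O(2^{-q})$. ∎

We now prove the main result.

**Theorem 3.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1/2]$ and $\beta\ge\ell$. From any starting point, Algorithm 2 returns $(x,y)\in\mathcal M\times S$ with $\mathcal G^\beta(x,y)\le\varepsilon$. Its total number of steps is:*

(i) *$\mathcal O\Big(\big(1+L(\Delta_0+\sigma\varepsilon)\varepsilon^{-2}\big)\sqrt{L\sigma/\varepsilon}+\log\beta\Big)$ in all cases, with an absolute constant;*

(ii) *$\mathcal O(\varepsilon^{-3/2}+\log\beta)$ if (1) is definable;*

(iii) *$\mathcal O(\log^2(\beta/\varepsilon))$ if (1) is subanalytic.*

*The constants in (ii) and (iii) do not depend on $\varepsilon$, $\beta$ or the starting point.*

*Proof.* The output of any thread $n\ge1$ satisfies $\mathcal G^\beta\le\varepsilon$ by (5). In thread 0, Theorem 1 gives $\mathcal G^\ell\le\varepsilon/5$, and Lemma 5 then gives $\mathcal G^\beta\le\varepsilon$ after $\mathcal O(\log\beta)$ further steps.

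Thread 0 receives every second step. The first bound in (10), together with $\Delta_\gamma\le\Delta_0+\gamma\sigma^2/2$, proves (i). In the definable case, the second bound and Proposition 3(ii) give $K=\mathcal O(1/\varepsilon)$. Each outer iteration takes $\mathcal O(\varepsilon^{-1/2})$ steps, which proves (ii).

For (iii), consider round $q\ge q_0$ of the thread in Proposition 5. Let $(x^*,y^*)$ be a game-stationary point within $\rho:=C2^{-q/N}$ of $(x',y')$, and put $\hat y=Y_0(x',y')$. The map $Y_0$ is Lipschitz and $Y_0(x^*,y^*)=y^*$. So $\|\hat y-y^*\|$ and $\|\hat y-y'\|$ are $\mathcal O(\rho)$.

Take $\xi\in\partial h(x^*)$ with $\Pi_{x^*}(\nabla_xf(x^*,y^*)+\xi)=0$. The Lipschitz properties in Section 2.1 give
$$\|\Pi_{x'}(\nabla_xf(x',\hat y)+\xi)\|=\mathcal O(\rho).$$
For $u=u_\beta(x',\hat y)$, convexity gives $h(x'+u)-h(x')\ge\langle\xi,u\rangle-2L_h\rho$. Inserting both estimates into (4) yields $\beta\|u\|^2=\mathcal O(\rho\|u\|+\rho)$. Therefore
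$$\mathcal C_0^\beta(x',y')=\mathcal O\big(\rho+\sqrt{\beta\rho}\big).$$

The test in line 5 thus succeeds in some round with $q=\mathcal O(\log(\beta/\varepsilon))$. Since $q$ doubles from round to round, the thread uses $\mathcal O(\log^2(\beta/\varepsilon))$ steps in total. Its position in the enumeration does not depend on $\varepsilon$ or $\beta$, so interleaving costs only a constant factor. ∎

Taking $\beta$ of order $1/\varepsilon$, Theorem 3(iii) replaces the $\mathcal O(\varepsilon^{-3})$ and $\mathcal O(\varepsilon^{-4})$ bounds of [20] by $\mathcal O(\log^2(1/\varepsilon))$ for every subanalytic problem, in the same stationarity measure. By [20, Proposition 4], $\mathcal G^\beta(x,y)\le\varepsilon$ with $\beta\ge1$ makes $x$ an $\mathcal O(\varepsilon)$-optimization-stationary point, so the bound carries over to that notion.
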